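# Private Coresets from Slowly Changing Coresets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Feldman, Fiat, Kaplan, and Nissim [STOC 2009] showed that a small coreset can be made differentially private, at a cost proportional to its size. We show that the size can be replaced by the rate at which the coreset changes with the input.

We first prove that if a correct answer to any problem can be kept up to date by deterministically sending $\gamma$ bits per update, then the problem has an $O(\gamma)$-differentially private solution with no loss in accuracy.

Our main result concerns randomized summaries, which may expose input points. Suppose that replacing one input point changes $\sigma$ elements of the summary in expectation, and that each element takes $b$ bits. Then, for every error metric and every $K\ge2$, there is a pure $O(K\sigma b)$-differentially private summary whose error is larger by a factor of $O(1+\log_K\log M)$, where $M$ is the number of possible summaries. We prove that this tradeoff is optimal for every $K$.

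In particular, every estimator that uses $m$ records of $b$ bits can be made $\alpha$-differentially private with $O(mb/\alpha)$ records and a logarithmic loss in accuracy, whatever the dimension of its output.

**Keywords:** Coresets, differential privacy, sensitivity, online tracking.

## 1. INTRODUCTION

Differential privacy [7] requires that changing the data of one individual changes the probability of every outcome by a factor of at most $e^\alpha$. A central question is which summaries of a database can be published under this requirement.

Feldman, Fiat, Kaplan, and Nissim [8], extending Blum, Ligett, and Roth [4], gave a general answer in terms of compression. If a class of low sensitivity queries has coresets that can be written in $s$ bits, then it has private coresets with an extra additive error of $O(s/\alpha)$.

This charges every query for the whole summary. Consider a random sample containing one in every thousand records. It supports accurate answers about small subpopulations, and most individuals have no effect on it. But its size grows linearly with the database, and so does the error guaranteed by [8]. Nor can the sample itself be published, since it exposes everyone it contains.

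**Slowly Changing Coresets.** A sample is large, but it changes slowly: replacing one input point changes far less than one sample point in expectation. The same is true of importance samples with stable probabilities, of randomly rounded statistics, and of summaries that are maintained lazily as the input is updated. We ask whether this property alone implies that the information in the summary can be released privately. We show that it does, and determine the price in accuracy up to a constant factor.

### 1.1 Our Contributions

1. **From tracking to privacy:** A *tracker* watches a changing input and sends messages from which a listener can always derive a valid answer. We show that a deterministic tracker that sends $\gamma$ bits per update, amortized, yields an $O(\gamma\log(2/\delta))$-differentially private algorithm that is valid with probability $1-\delta$ (Theorem 3.1). Validity may be any relation, and the length of the initial message is irrelevant. For additive queries with error measured in a norm, a converse holds up to logarithmic factors (Claim 3.2).

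2. **From low sensitivity to privacy:** Our main technical step turns a randomized tracker, which need only work on update sequences fixed in advance, into a deterministic one (Theorem 4.1). It follows that every randomized summary with low expected sensitivity can be made private, in every error metric (Theorem 5.1). The privacy parameter depends on neither the size of the summary nor the input universe.

3. **Matching lower bounds:** The privacy parameter in the first result is optimal up to a constant factor (Claim 6.1). So is the loss in accuracy in the second, along the entire tradeoff and even under approximate differential privacy (Theorem 6.2).

**Applications.**

1. **Private coresets of any size:** A low sensitivity coreset scheme for any class of nonnegative queries gives a private coreset scheme (Corollary 5.2). The size of the coreset enters the error only through its logarithm. The queries need not be sums over the points.

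2. **Sample and aggregate in any dimension:** An estimator that uses $m$ samples from a universe of size $N$ can be made private with $O(m\log N/\alpha)$ samples, and this number is optimal. The error grows by a factor of $O(\log(m\log N))$. With $O((m\log N)^{1+\eta}/\alpha)$ samples the factor is $O(1/\eta)$ (Corollary 5.3).

3. **Rounding in place of noise:** A vector with low global sensitivity can be released with nearly the error of randomized rounding, in any metric (Corollary 5.4).

Our constructions are information theoretic. If one-way functions exist, they cannot be made efficient in general, since they yield synthetic data for two-way marginals [24]. See [11] for hardness of private clustering coresets. We do not determine whether the logarithmic loss is necessary in the special case of uniform sampling.

### 1.2 Related Work

The closest general results bound the cost of privacy by a *total* description length. This is the size of a coreset in [4, 8], and the communication of a protocol in [9, 18]. Tracking has been studied without privacy in [6, 26]. Our notion of sensitivity is the worst-case version of the average sensitivity of Varma and Yoshida [25], who observe that privacy implies low sensitivity. Yoshida and Ito [27] construct coresets with low average sensitivity. Blocki et al. [3] give a black-box conversion for algorithms that approximate a real-valued function with low global sensitivity.

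Sample and aggregate is due to Nissim, Raskhodnikova, and Smith [20]. The number of blocks it needs grows with the dimension of the output [20, 23]. For an arbitrary metric, the best published approach we know applies the exponential mechanism [19] to the $N^m$ possible estimates, and uses $O(m^2\log N/\alpha)$ samples. The recent improvements in [17, 22] concern real-valued outputs.

For counting queries, Fitzsimons [10] obtained the optimal pure private rate using a distance-penalized distribution on multiplicative weights transcripts; see also [28]. Ghazi et al. [12] obtain polylogarithmic additive error, given a relative error, under approximate privacy. These results use the linearity of the queries.

The score in our Theorem 3.1 is related to the one in [10], to inverse sensitivity [1], and to private extensions [5]. Our analysis differs in that it rewards long transcripts and maps each invalid transcript to a heavier one. Section 4 uses the potential function of private multiplicative weights [13], smoothing as in Herbster and Warmuth [15], and ball growing in the style of Awerbuch and Peleg [2] and Seymour [21]. The packing arguments in Claims 3.2 and 6.1 follow [8, 14].

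## 2. DEFINITIONS

An *input* is a multiset $P$ of $n$ points from a universe $X$, which may be infinite. We write $\mathrm{SD}(P,P')$ for the number of points that must be replaced to turn $P$ into $P'$. Two inputs are *neighboring* if this number is one. We write $\log$ for the base-two logarithm.

**DEFINITION 2.1.** *An algorithm $\mathcal M$ is $\alpha$-differentially private if $\Pr[\mathcal M(P)\in S]\le e^\alpha\Pr[\mathcal M(P')\in S]$ for all neighboring $P,P'$ and all events $S$. It is $(\alpha,\delta_0)$-differentially private if this holds with $\delta_0$ added to the right side.*

A *walk* of length $t$ is a sequence $\pi=(P_0,\dots,P_t)$ in which consecutive inputs are neighboring. Each step is an *update*.

**DEFINITION 2.2.** *A* deterministic tracker *with finite alphabet $\Sigma$ and answer set $Y$ consists of a map $\mathrm{Enc}$ from walks to $\Sigma^*$ and a map $\mathrm{Dec}:\Sigma^*\to Y$. We require $\mathrm{Enc}(\pi)$ to be a prefix of $\mathrm{Enc}(\pi')$ whenever $\pi'$ extends $\pi$. The* answer *on $\pi$ is $\mathrm{Dec}(\mathrm{Enc}(\pi))$. The tracker has* rate *$\gamma>0$ if there is a constant $c_0$ such that, for every $t$ and every walk of length $t$,*
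$$|\mathrm{Enc}(\pi)|\le\gamma t+c_0 .$$

*In a* randomized tracker, *the encoder may toss private coins to decide what to append after seeing each input. The length bound need only hold in expectation, for each fixed walk.*

The decoder sees only the string. We are interested in rates far below one, so most updates cause no message.

A *summary scheme* $\mathcal A$ maps each input to a random member of a finite family $\mathcal C$ of finite multisets over a finite alphabet $\Sigma$, where $|\Sigma|\ge2$. For a coreset, $\Sigma$ is the set of possible weighted points. We write $|C\triangle C'|$ for the number of insertions and deletions needed to turn $C$ into $C'$.

**DEFINITION 2.3.** *A summary scheme has* sensitivity *$\sigma>0$ if, for all neighboring $P,P'$, there is a coupling of $\mathcal A(P)$ and $\mathcal A(P')$ with $\mathbb E|\mathcal A(P)\triangle\mathcal A(P')|\le\sigma$.*

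**DEFINITION 2.4 ([8]).** *A scheme is an $(\epsilon,\beta,\delta)$* coreset scheme *for a query class $\mathcal Q$ if, on every input $P$, with probability at least $1-\delta$ its output $C$ satisfies*
$$|Q(C)-Q(P)|\le\epsilon Q(P)+\beta\quad\text{for all }Q\in\mathcal Q .$$
*If it is also $\alpha$-differentially private, it is an $(\alpha,\epsilon,\beta,\delta)$-private coreset scheme.*

We measure error with a metric $\rho$, and allow distinct elements to be at distance zero. Balls are closed, and $\rho(z,B)=\min_{y\in B}\rho(z,y)$. Appendix A lists the standard facts that we use.

## 3. PRIVACY FROM DETERMINISTIC TRACKING

**THEOREM 3.1.** *Let each input $P$ have a set $V_P\subseteq Y$ of valid answers. Suppose that a deterministic tracker with alphabet $\Sigma$ and rate $\gamma$ answers in $V_P$ on every walk ending at $P$. Then, for every $\delta\in(0,1)$, there is an $\alpha$-differentially private algorithm with*
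$$\alpha=2\gamma\ln(2|\Sigma|/\delta)$$
*whose output on every $P$ lies in $V_P$ with probability at least $1-\delta$.*

PROOF. Let $T$ be the set of all prefixes of strings $\mathrm{Enc}(\pi)$. For $\tau\in T$, let $\ell_P(\tau)$ be the length of a shortest walk $\pi$ that ends at $P$ and has $\tau$ as a prefix of $\mathrm{Enc}(\pi)$.

Any walk can be extended to end at $P$, and extending a walk preserves the prefixes of its encoding. Hence $\ell_P(\tau)$ is finite, and for neighboring $P,P'$,
$$|\ell_P(\tau)-\ell_{P'}(\tau)|\le1. \tag{1}$$
Define
$$W_P(\tau)=\delta^{-|\tau|}\,e^{-\alpha\ell_P(\tau)/2},\qquad Z_P=\sum_{\tau\in T}W_P(\tau).$$
The rate bound gives $\ell_P(\tau)\ge(|\tau|-c_0)/\gamma$. Therefore
$$0<Z_P\le\sum_{j\ge0}|\Sigma|^j\delta^{-j}\left(\frac{\delta}{2|\Sigma|}\right)^{j-c_0}<\infty .$$
The algorithm draws $\tau$ with probability $W_P(\tau)/Z_P$ and outputs $\mathrm{Dec}(\tau)$.

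*Privacy.* By Eq. (1), each of $W_P(\tau)$ and $Z_P$ changes by a factor of at most $e^{\alpha/2}$ between neighboring inputs.

*Utility.* Call $\tau\in T$ *bad* if $\mathrm{Dec}(\tau)\notin V_P$. For a bad $\tau$, take a walk $\pi$ that attains $\ell_P(\tau)$. The answer on $\pi$ is valid, so $\tau$ is a proper prefix of $\mathrm{Enc}(\pi)$. Let $\tau^+$ be the prefix that is one symbol longer.

The same walk shows that $\ell_P(\tau^+)\le\ell_P(\tau)$, and so $W_P(\tau)\le\delta\,W_P(\tau^+)$. The map $\tau\mapsto\tau^+$ is injective, because deleting the last symbol inverts it. The bad strings thus have total weight at most $\delta Z_P$. □

### 3.1 Two Examples

We illustrate the theorem by recovering two known bounds.

**Small coresets.** Suppose that every input in the unit ball has a $k$-median coreset with parameters $\epsilon\le1$ and $\beta$ in a finite family $\mathcal C$. Send a fresh coreset, as a single symbol, every $u$ updates. An update changes each query by at most two, so the additive error is always $\beta+O(u)$. Theorem 3.1 permits $u=\lceil2\ln(2|\mathcal C|/\delta)/\alpha\rceil$. This is Claim 3.1 of [8].

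**Counting queries.** Let $F$ be a finite family of functions $X\to[0,1]$, where $|X|=N$, and let $\eta\in(0,1]$. Write $p$ for the empirical distribution of $P$, and $g(v)$ for the mean of a function $g$ under a distribution $v$.

The decoder holds a distribution $v$, initially uniform. While some $g\in F\cup(-F)$ has $g(p)-g(v)>\eta$, the encoder sends $g$. The decoder multiplies $v$ by $e^{\eta g}$, normalizes, and mixes in the uniform distribution with weight $\eta^2/8$.

Consider the nonnegative potential $\sum_xp(x)\ln(1/v(x))$. By Fact A.3, a message lowers it by at least $\eta^2-\eta^2/8-\eta^2/4\ge\eta^2/2$. An update raises it by at most $\ln(8N/\eta^2)/n$. The rate is therefore $2\ln(8N/\eta^2)/(\eta^2n)$, and error $\eta$ is achievable privately once
$$n\ge\frac{4\ln(8N/\eta^2)\,\ln(4|F|/\delta)}{\alpha\eta^2}.$$
For $\eta\ge1/N$ and constant $\delta$, this is the rate proved in [10].

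### 3.2 A Converse for Additive Queries

Let $\phi$ map $X$ into a normed space, and put $\phi(P)=\sum_{x\in P}\phi(x)$.

**CLAIM 3.2.** *Let $n\ge2$ and $\alpha\le1/2$. Suppose that an $\alpha$-differentially private algorithm estimates $\phi(P)$ within $\beta$ with probability at least $2/3$ on every input. Then some deterministic binary tracker of rate $O(\alpha\log n)$ always answers within $O(\beta\log n)$ of $\phi(P)$.*

PROOF. Fix $x_0\in X$ and $t\le n$. Take a family of $t$-point multisets $E$ whose values $\phi(E)$ are pairwise more than $2\beta$ apart, and pad each with $n-t$ copies of $x_0$. The events of being accurate for these inputs are disjoint. By Fact A.1, each has probability at least $\frac23e^{-\alpha t}$ when the input is $n$ copies of $x_0$. So the family has at most $\frac32e^{\alpha t}$ members.

Using a maximal such family, we can describe any $\phi(E)$ within $2\beta$ in $O(1+\alpha t)$ bits. The change in $\phi$ over $t$ updates is a difference of two such values, so it can be described within $4\beta$ in $O(1+\alpha t)$ bits.

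Let $u=\lfloor1/(2\alpha)\rfloor$. Inputs at distance at most $u$ have values within $2\beta$ of each other, since $\frac23+\frac23e^{-1/2}>1$. If $n\le u$, nothing needs to be sent. Otherwise let $L$ be the largest integer with $u2^L\le n$.

At times divisible by $u2^L$, the encoder describes $\phi(P)$. At odd multiples of $u2^j$ with $0\le j<L$, it describes the change over the last $u2^j$ updates. The message lengths are fixed in advance, so the decoder can parse them.

At time $t$, the decoder adds to the last full description at most $L$ changes, selected by the binary expansion of $\lfloor t/u\rfloor$. The error is at most $(4L+4)\beta$. Since $\alpha u\ge1/4$, each of the $L+1$ kinds of message costs $O(\alpha)$ bits per update. □

## 4. FROM RANDOMIZED TO DETERMINISTIC TRACKING

Theorem 3.1 is false for randomized trackers. A random input point can be tracked at rate $1/n$. But on $n$ independent uniform points from a finite $X$, a private algorithm outputs an input point with probability at most $ne^\alpha/|X|$. We show that the theorem extends when the likely answers are close to each other in a metric.

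**THEOREM 4.1.** *Let $(Y,\rho)$ be a finite metric space, and let each input $P$ have a set $B_P\subseteq Y$. Suppose that a randomized tracker with alphabet $\Sigma$ and rate $\gamma$ answers in $B_P$ with probability at least $3/4$ on every fixed walk ending at $P$. For an integer $K\ge2$, put*
$$J=\lceil\log_K\log(4|Y|)\rceil .$$
*Then there is a deterministic tracker with an alphabet of size $2^{4K}$ and rate $18\gamma\log(32|\Sigma|)$ whose answer $z$ on every walk ending at $P$ satisfies*
$$\rho(z,B_P)\le(J+1)\,\mathrm{diam}(B_P).$$

**Overview of the Construction.**

1. The new encoder and decoder share a distribution $\nu$, which is a guess at the law of the randomized tracker's string. The decoder answers with a median of $\nu$.
2. If this median is far from $B_P$, the encoder names a set $A\supseteq B_P$ that is unlikely under $\nu$. Both sides then raise the probability of $A$.
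3. This lowers the logarithmic loss of $\nu$ by $\Omega(\log(1/\nu(A)))$. The loss rises only when the randomized tracker sends symbols.

The difficulty is to name $A$ with a number of bits proportional to the gain. We begin with a cover that makes this possible.

### 4.1 A Cover with Short Names

**LEMMA 4.2.** *Let $\mu$ be a distribution on $Y$ with $\mu(y)\ge1/(2|Y|)$ for all $y$, and let $w>0$. There are sets $A_1,A_2,\dots\subseteq Y$ and positive numbers $q_1,q_2,\dots$ of sum one such that:*

1. *every nonempty set of diameter at most $w$ is contained in some $A_i$;*
2. *every $A_i$ is contained in a ball of radius $Jw$;*
3. *$\log(1/q_i)\le K\log(2/\mu(A_i))$.*

PROOF. We keep a set $U$ of remaining points, initially $Y$. In round $i$, pick any $y\in U$, and for $j\ge0$ put
$$N_j=\{y'\in U:\rho(y,y')\le jw\},\qquad h_j=\log(2/\mu(N_j)).$$
We have $h_J\ge1$ and $h_0\le\log(4|Y|)\le K^J$. Hence $h_j\le Kh_{j+1}$ for some $0\le j<J$. Set $A_i=N_{j+1}$ and $q_i=\mu(N_j)$, and remove only $N_j$ from $U$. Continue until $U$ is empty.

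The removed sets partition $Y$, so the $q_i$ sum to one. Properties 2 and 3 hold by construction.

For Property 1, let $B$ have diameter at most $w$, and consider the first round whose removed set $N_j$ meets $B$. At the start of that round $B\subseteq U$. The triangle inequality then gives $B\subseteq N_{j+1}$. □

### 4.2 Models and Menus

Put $\lambda=\log(32|\Sigma|)$. A *model* is an everywhere positive distribution $\nu$ on $\Sigma^*$ such that
$$\nu(\tau b)\ge2^{-\lambda}\nu(\tau)\qquad\text{for all }\tau\in\Sigma^*,\ b\in\Sigma. \tag{2}$$
For $A\subseteq Y$, we abbreviate $\nu(\mathrm{Dec}^{-1}(A))$ to $\nu(A)$. Here $\mathrm{Dec}$ is the decoder of the randomized tracker.

To *smooth* a distribution $\nu$, draw a string from it and append an independent suffix $\xi$, chosen with probability $\frac{31}{32}2^{-\lambda|\xi|}$. The resulting distribution $S\nu$ satisfies
$$S\nu(\tau)\ge\tfrac{31}{32}\nu(\tau),\qquad S\nu(\tau b)=\tfrac{31}{32}\nu(\tau b)+2^{-\lambda}S\nu(\tau). \tag{3}$$
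Thus $S\nu$ is a model whenever $\nu$ gives positive mass to the empty string.

Among the balls in $Y$ of $\nu$-mass greater than $1/2$, fix one of smallest radius. Denote its radius by $r(\nu)$, and call its center $z(\nu)$ the *median* of $\nu$.

**LEMMA 4.3.** *For every model $\nu$ there is a family of subsets of $Y$, called its* menu, *with a prefix-free binary code, such that:*

1. *every set $A$ in the menu has $0<\nu(A)\le1/2$ and a codeword of length at most $4K\log(1/\nu(A))$;*
2. *if $\nu(B)>0$ and no set in the menu contains $B$, then $\rho(z(\nu),B)\le(J+1)\,\mathrm{diam}(B)$.*

PROOF. Write $r=r(\nu)$ and $z=z(\nu)$. Let $A_0$ be the complement of the ball of radius $r$ about $z$. Then $\nu(A_0)<1/2$, and we give $A_0$ the codeword $0$.

If $r>0$, we also include the sets of Lemma 4.2, applied with
$$w=\frac r{J+1},\qquad\mu(A)=\frac{\nu(A)}2+\frac{|A|}{2|Y|}.$$
Each $A_i$ lies in a ball of radius less than $r$, so $\nu(A_i)\le1/2$. By Fact A.2, we can encode $A_i$ by a $1$ followed by $\lceil\log(1/q_i)\rceil$ bits. Finally, we discard all sets of $\nu$-mass zero.

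Let $h=\log(1/\nu(A_i))\ge1$. The codeword of $A_i$ has length at most
$$2+K\log(2/\mu(A_i))\le2+K(2+h)\le4Kh .$$
This proves Property 1.

For Property 2, note that $B\not\subseteq A_0$ gives $\rho(z,B)\le r$. If $r=0$ we are done. Otherwise $B$ lies in no $A_i$, and so $\mathrm{diam}(B)>w=r/(J+1)$. □

Let $A$ be in the menu, and write $a=\nu(A)$. To *boost* $A$, multiply $\nu(\tau)$ by $\frac3{4a}$ if $\mathrm{Dec}(\tau)\in A$ and by $\frac1{4(1-a)}$ otherwise, and then smooth. The result is again a model.

**The deterministic tracker.** Fix a median, a menu, and a code for every model. Both sides start from the model obtained by smoothing the point mass on the empty string. On seeing each input $P$ of the walk, including the first, the encoder repeats the following while the current menu has a set $A\supseteq B_P$:

1. Send the codeword of the first such $A$, padded to a whole number of $4K$-bit symbols.
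2. Boost $A$.

The decoder replays the boosts from the complete codewords it has received, and answers with the median of the resulting model.

### 4.3 Analysis

PROOF OF THEOREM 4.1. Fix a walk $(P_0,\dots,P_t)$. Let $\tau_i$ be the random string that the randomized tracker would have sent after seeing $P_i$, and let $\tau_{-1}$ be empty. At time $i$, with current model $\nu$, define
$$\Phi=\mathbb E\,\log\frac1{\nu(\tau_i)}.$$
This is nonnegative. It is finite by Eq. (2), since $\mathbb E|\tau_i|<\infty$. Its initial value is $\log(32/31)<1$.

*The effect of an update.* The string $\tau_i$ extends $\tau_{i-1}$. By Eq. (2), advancing the time with the model held fixed raises $\Phi$ by at most $\lambda(\mathbb E|\tau_i|-\mathbb E|\tau_{i-1}|)$. These increases sum to at most $\lambda(\gamma t+c_0)$.

*The effect of a boost.* Suppose that $A\supseteq B_{P_i}$ is boosted. Put $a=\nu(A)$ and $h=\log(1/a)\ge1$. We have $\Pr[\mathrm{Dec}(\tau_i)\in A]\ge3/4$ and $\frac3{4a}>\frac1{4(1-a)}$. So the reweighting lowers $\Phi$ by at least
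$$G(a)=\frac34\log\frac3{4a}+\frac14\log\frac1{4(1-a)}.$$
Observe that
$$G(a)-\frac h6=\frac7{12}\log\frac1a+\frac14\log\frac1{1-a}-\Big(2-\frac34\log3\Big).$$
The right side is decreasing on $(0,1/2]$, and at $a=1/2$ it exceeds $0.833-0.812>0$. Hence $G(a)\ge h/6$.

By Eq. (3), smoothing raises $\Phi$ by at most $\log(32/31)<1/18$. The boost therefore lowers $\Phi$ by at least $h/9$.

*The rate.* By Lemma 4.3, the message for this boost has at most $\lceil h\rceil\le2h$ symbols, which is at most $18$ times the decrease in $\Phi$. Since $\Phi\ge0$, every loop terminates, and the total number of symbols is at most
$$18\big(1+\lambda(\gamma t+c_0)\big).$$

*Accuracy.* Some string decodes into $B_P$, and models are everywhere positive, so $\nu(B_P)>0$. When the loop ends, no set in the menu contains $B_P$. Property 2 of Lemma 4.3 gives the stated bound. □

## 5. PRIVATE CORESETS FROM LOW SENSITIVITY SCHEMES

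We can now prove the main result. For a family $\mathcal C$ of summaries and an integer $K\ge2$, define the *loss factor*
$$R=2+\lceil\log_K\log(4|\mathcal C|)\rceil. \tag{4}$$
If every summary has at most $m$ elements, then $R=O(1+\log_K(m\log|\Sigma|))$.

**THEOREM 5.1.** *Let $\mathcal A$ be a summary scheme with family $\mathcal C$, alphabet $\Sigma$, and sensitivity $\sigma$. Let $\rho$ be any metric on $\mathcal C$, let $\delta\in(0,1)$, and suppose that*
$$\alpha\ge800\,\sigma\log|\Sigma|\cdot\big(K+\ln(1/\delta)\big). \tag{5}$$
*Then there is an $\alpha$-differentially private algorithm $\mathcal M$ with outputs in $\mathcal C$ that has the following property. For every input $P$ and every $B\subseteq\mathcal C$ with $\Pr[\mathcal A(P)\in B]\ge3/4$,*
$$\Pr\big[\rho(\mathcal M(P),B)\le R\cdot\mathrm{diam}(B)\big]\ge1-\delta .$$

The algorithm is given neither $B$ nor its diameter. Its error adapts to the accuracy of $\mathcal A$ on each input.

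PROOF. We build a randomized tracker with alphabet $\{+,-\}\times\Sigma$. The encoder draws $C_0$ from $\mathcal A(P_0)$ and lists its elements. On the update from $P_{i-1}$ to $P_i$, it draws $C_i$ from the coupling of Definition 2.3, conditioned on $C_{i-1}$, and lists the insertions and deletions. The decoder replays these, and returns a fixed summary if the result is not in $\mathcal C$. By induction, $C_i$ has the law of $\mathcal A(P_i)$. The tracker therefore has rate $\sigma$.

Let $B_P$ have the smallest diameter among the sets that contain $\mathcal A(P)$ with probability at least $3/4$. Apply Theorem 4.1 with $Y=\mathcal C$, and then Theorem 3.1. The resulting privacy parameter is
$$36\,\sigma\log(64|\Sigma|)\,\ln(2^{4K+1}/\delta).$$
This is at most the right side of Eq. (5), since $\log(64|\Sigma|)\le7\log|\Sigma|$ and $(4K+1)\ln2\le3.12K$.

With probability at least $1-\delta$, the output is within $(R-1)\,\mathrm{diam}(B_P)$ of $B_P$. Any $B$ as in the statement meets $B_P$, and has $\mathrm{diam}(B)\ge\mathrm{diam}(B_P)$. The triangle inequality completes the proof. □

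### 5.1 Coresets

**COROLLARY 5.2.** *Let $\mathcal Q$ be any class of queries that are nonnegative on inputs and on summaries. Let $\mathcal A$ be an $(\epsilon,\beta,1/4)$ coreset scheme for $\mathcal Q$ with sensitivity $\sigma$, where $\beta>0$ and $0<\epsilon\le1/(4R)$. If Eq. (5) holds, then $\mathcal Q$ has an $(\alpha,8R\epsilon,8R\beta,\delta)$-private coreset scheme.*

PROOF. For summaries or inputs $C,C'$, let
$$\rho_0(C,C')=\sup_{Q\in\mathcal Q}\left|\ln\frac{Q(C)+\beta/\epsilon}{Q(C')+\beta/\epsilon}\right|.$$
Apply Theorem 5.1 to the metric $\rho=\min\{1,\rho_0\}$.

Let $B$ be the set of summaries that satisfy the inequality of Definition 2.4 for $P$. For $C\in B$, every ratio $(Q(C)+\beta/\epsilon)/(Q(P)+\beta/\epsilon)$ lies in $[1-\epsilon,1+\epsilon]$. Hence $\rho_0(C,P)\le2\epsilon$ and $\mathrm{diam}(B)\le3\epsilon$.

Since $3R\epsilon<1$, with probability at least $1-\delta$ the output $C$ has $\rho_0(C,P)\le3R\epsilon+2\epsilon\le4R\epsilon\le1$. In that case, for every $Q$,
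$$|Q(C)-Q(P)|\le(e^{4R\epsilon}-1)\big(Q(P)+\beta/\epsilon\big)\le8R\epsilon\,Q(P)+8R\beta .\qquad\square$$

### 5.2 Sample and Aggregate

**COROLLARY 5.3.** *Let $|X|=N\ge2$, and let $g$ be any function from $m$-point multisets to a metric space. Let $\alpha\le1$, let $R=2+\lceil\log_K(2+m\log N)\rceil$, and suppose that*
$$n\ge1600\,m\log N\cdot\big(K+\ln(1/\delta)\big)/\alpha .$$
*There is an $\alpha$-differentially private algorithm such that, for every point $\theta$ of the metric space and every $r\ge0$:*

1. *If $g$ is within $r$ of $\theta$ on at least $3/4$ of the $m$-point subsamples of $P$, then the output is within $(2R+1)r$ of $\theta$ with probability at least $1-\delta$.*
2. *If $g$ is within $r$ of $\theta$ with probability at least $4/5$ on $m$ independent samples from a distribution, then on $n$ such samples the output is within $(2R+1)r$ of $\theta$ with probability at least $1-2\delta$.*

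PROOF. Let $\mathcal A$ draw $m$ points without replacement. A given point is drawn with probability $m/n$, so $\mathcal A$ has sensitivity $2m/n$. There are at most $N^m$ summaries.

Let $\rho(C,C')$ be the distance between $g(C)$ and $g(C')$, and output $g(\mathcal M(P))$. Part 1 is Theorem 5.1, with $B$ the set of samples whose estimate is within $r$ of $\theta$.

For Part 2, Fact A.4 shows that the hypothesis of Part 1 fails with probability at most $\exp(-\lfloor n/m\rfloor/200)\le\delta$. □

### 5.3 Randomized Rounding

**COROLLARY 5.4.** *Let $f$ map inputs to $[0,U]^m$, where $m\ge2$, with $\|f(P)-f(P')\|_1\le1$ for neighboring inputs. Put*
$$\Delta=800\log m\cdot\big(K+\ln(1/\delta)\big)/\alpha .$$
*Let $\mathcal A(P)$ round each coordinate of $f(P)$, independently and without bias, to an adjacent multiple of $\Delta$. Then the conclusion of Theorem 5.1 holds for every metric on the rounded vectors, with $|\mathcal C|\le(2+U/\Delta)^m$.*

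PROOF. Represent the rounded vector as a multiset over $\{1,\dots,m\}$ in which $i$ has multiplicity $\lfloor f_i(P)/\Delta+u_i\rfloor$. Here the $u_i$ are independent and uniform in $[0,1)$. Using the same $u_i$ for two neighboring inputs, the expected number of changes is $\|f(P)-f(P')\|_1/\Delta\le1/\Delta$. □

Laplace noise has variance $2/\alpha^2$ in every coordinate. Rounding has variance at most $\Delta f_i(P)$, which is much smaller on coordinates near zero. On coordinates below $\Delta$, it is importance sampling with the data-dependent probabilities $f_i(P)/\Delta$.

## 6. LOWER BOUNDS ON PRIVACY AND ACCURACY

We first show that the dependence on the alphabet cannot be improved.

**CLAIM 6.1.** *For $\delta\le1/4$, the privacy parameter in Theorem 3.1 is optimal up to a constant factor. For every $m\ge2$ and all large $N$, Part 2 of Corollary 5.3 requires $n=\Omega(m\log N/\alpha)$, whatever the loss factor.*

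PROOF. Let $|X|=N\ge2$. If $P$ consists of $n$ copies of $x$, let $x$ be the only valid answer. On other inputs, let every answer be valid. Sending a most frequent point every $\lceil n/2\rceil$ updates is a correct tracker with alphabet $X$ and rate $\gamma=2/n$.

By Fact A.1, a private algorithm with failure probability $\delta$ has $\delta\ge(N-1)e^{-\alpha n}(1-\delta)$. Thus $\alpha=\Omega(\gamma\ln(N/\delta))$.

For the second statement, fix $x_0\in X$. For $x\ne x_0$, consider the distribution with mass $2/m$ on $x$ and the rest on $x_0$. From $m$ samples, $x$ is recovered exactly with probability at least $1-e^{-2}>4/5$, so we may take $r=0$ in the discrete metric.

Suppose that a private algorithm recovers $x$ with probability at least $1/2$. By Markov's inequality, it does so with probability at least $1/4$ on some input within distance $8n/m$ of $n$ copies of $x_0$. Fact A.1 gives $(N-1)e^{-8\alpha n/m}/4\le1$. □

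We now show that the loss factor in Eq. (4) is necessary. The scheme we construct reads each input point only rarely, but any $d$ of its possible outputs reveal a common coordinate.

**THEOREM 6.2.** *Let $K\ge2$ be a power of two, let $d\ge1$ be an integer, and let $0<\alpha\le1$. There are an input size $n$, a summary scheme $\mathcal A$, and a metric $\rho$ on its summaries, with*
$$\sigma\log|\Sigma|\le35\alpha/K\qquad\text{and}\qquad d\le R\le9d,$$
*for which the following holds. For every $(\alpha,\frac1{20n^2})$-differentially private algorithm $\mathcal M$ with outputs in $\mathcal C$, there are an input $P$ and a set $B$ of diameter at most $2$ such that*
$$\Pr[\mathcal A(P)\in B]=1\qquad\text{and}\qquad\Pr[\rho(\mathcal M(P),B)\ge d]>3/4 .$$

PROOF. The $d$-dimensional projective space over the field with $K$ elements has $m=(K^{d+1}-1)/(K-1)\ge3$ points. We number them $1,\dots,m$. Every point lies on less than a $1/K$ fraction of the hyperplanes. Any $d$ hyperplanes have a common point, since $d$ homogeneous linear equations in $d+1$ variables have a nonzero solution. Put
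$$q=m^5,\qquad s=\lceil(\ln m)/\alpha\rceil,\qquad n=ms .$$

*The metric.* The summaries are the vectors $y\in\mathbb Z_q^m$, written as sets of pairs $(i,y_i)$. Thus $|\Sigma|=m^6$. Since $K^d\le m<K^{d+1}$, we have
$$K^d\le\log(4|\mathcal C|)=2+5m\log m\le8m^2\le K^{2d+5}.$$
Hence $d\le R\le2d+7\le9d$.

Join two vectors by an edge if they agree on all the points of some hyperplane, and let $\rho$ be the shortest path distance. The graph is connected, because vectors that differ in one coordinate are adjacent. Since any $d$ hyperplanes meet,
$$\rho(y,y')\le d\quad\Longrightarrow\quad y_i=y'_i\text{ for some }i. \tag{6}$$

*The scheme.* An input point is a triple $(i,j,v)$, with $1\le i\le m$, $1\le j\le s$, and $v\in\mathbb Z_q$. We call $(i,j)$ its label and $v$ its value.

The scheme picks a uniform hyperplane $H$ and, independently, a uniform $j$. For $i\in H$, it sets $y_i$ to the sum of the values of the points labeled $(i,j)$. For $i\notin H$, it sets $y_i=0$.

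Replacing a point affects at most two labels. Each label is read with probability at most $1/(Ks)$, and then causes at most one deletion and one insertion. So the scheme has sensitivity $\sigma=4/(Ks)$, and
$$\sigma\log|\Sigma|=\frac{24\log m}{Ks}\le\frac{35\alpha}K .$$

For $\theta\in\mathbb Z_q^m$, let $P_\theta$ consist of the $n$ points $(i,j,\theta_i)$. The vector $\mathcal A(P_\theta)$ agrees with $\theta$ on $H$. It therefore always lies in the ball $B_\theta$ of radius one about $\theta$.

*The private algorithm.* Choose $\theta$ uniformly and fix $i$. Let $\theta^0$ be $\theta$ with its $i$th coordinate set to zero. Then $\mathrm{SD}(P_\theta,P_{\theta^0})\le s$, and $\mathcal M(P_{\theta^0})$ is independent of $\theta_i$. By Fact A.1,
$$\Pr[\mathcal M(P_\theta)_i=\theta_i]\le e^{\alpha s}\left(\frac1q+\frac s{20n^2}\right).$$
We have $e^{\alpha s}\le em$. Summing over $i$, the probability that the output agrees with $\theta$ in some coordinate is at most
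$$\frac e{m^3}+\frac{em^2s}{20n^2}\le\frac e{27}+\frac e{20}<\frac14 .$$
Fix a $\theta$ for which this probability is below $1/4$. By Eq. (6), with probability greater than $3/4$ the output is at distance at least $d+1$ from $\theta$. It is then at distance at least $d$ from $B_\theta$. □

Multiplying $K$ by a constant changes $R$ by at most a constant factor. Theorems 5.1 and 6.2 together therefore give:

**COROLLARY 6.3.** *Fix the failure probability at $1/4$, and allow the privacy parameter to be $cK$ times $\sigma\log|\Sigma|$, for a sufficiently large constant $c$. In the worst case over schemes and metrics, the loss in accuracy needed to make a summary scheme private is $\Theta(1+\log_K\log(4|\mathcal C|))$.*

## APPENDIX

## A. STANDARD TOOLS

**FACT A.1 (group privacy).** *If $\mathcal M$ is $(\alpha,\delta_0)$-differentially private, where $\delta_0\ge0$, and $\mathrm{SD}(P,P')\le s$, then for every event $S$,*
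$$\Pr[\mathcal M(P)\in S]\le e^{\alpha s}\big(\Pr[\mathcal M(P')\in S]+s\delta_0\big).$$

**FACT A.2 (Kraft).** *If positive numbers $q_i$ sum to at most one, there is a prefix-free binary code with lengths $\lceil\log(1/q_i)\rceil$.*

**FACT A.3 ([16]).** *If $Z$ takes values in an interval of length one, then $\ln\mathbb Ee^{\eta Z}\le\eta\,\mathbb EZ+\eta^2/8$.*

**FACT A.4 ([16]).** *Let $U$ be the average of a symmetric $[0,1]$-valued function of $m$ arguments over all $m$-element subsamples of $n$ independent, identically distributed points. Then, for every $x>0$,*
$$\Pr[U\le\mathbb EU-x]\le\exp(-2\lfloor n/m\rfloor x^2).$$
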